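# A Sharp Channel-Knowledge Threshold for Unlimited Reuse of a Secret Block Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the private communication protocol of Ferreira Da Costa, Li and Mitra, the key is a partition of $n$ inputs into $r$ blocks of length $d$. An eavesdropper who knows her $m\times n$ channel can learn a key that is reused for too long. This paper determines how far that vulnerability extends when she holds only a noisy channel estimate. The channel entries, estimation errors and symbols are taken to be i.i.d. Gaussian, with $r,d\to\infty$, $d\le m\le n$ and $\log n=o(m)$. An all-or-nothing transition is shown to occur at a critical signal-to-noise ratio $\rho_\star$ of the estimate. Below $\rho_\star$, no constant fraction of the key can be recovered, even from infinitely many noiseless transmissions. Above it, unlimited reuse reveals almost the whole key. When $\log r=o(d)$, one has $\rho_\star\sim2\sqrt{d\log r}/m$. A polynomial-time fourth-moment attack attains the threshold when $r\log^3n=o(d)$, the noise variance is bounded, and the mean number of active inputs lies between $1$ and $m$. Consequences for message estimation and BPSK signaling are also derived.

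## I. Introduction

A physical layer privacy scheme that relies on a shared secret is practical only if the secret can be reused. In schemes based on compressed sensing, the secret is usually the sensing matrix [3], and protecting it over many transmissions requires additional mechanisms [4]. Ferreira Da Costa, Li and Mitra [1], extending [2], let the environment impose the matrix. Their transmitter (Alice) and legitimate receiver (Bob) share a partition of the inputs, and Alice sends signals that are block-sparse for this partition.

The same authors show that this key wears out. Under coherence conditions, an eavesdropper (Eve) recovers it from the fourth-order moments of her observations [1, Cor. 8, Prop. 9], a property they call *asymptotic vulnerability*. Their analysis gives Eve her channel exactly. Imperfect channel knowledge is considered only in their last experiment, where it degrades her decoding. This leaves open whether estimation errors merely delay the attack or can prevent it.

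The question matters because training protocols can be designed to spoil an eavesdropper's channel estimate [5], [6], while she can use the data to repair it. Gaussian data determine a channel up to a rotation, which is the basis of semi-blind estimation [7]. Independent groups of sources leave one such ambiguity per group [8]. With a secret block structure, Eve must also discover which columns of her estimate belong to which group. This resembles Gaussian database alignment [9], except that columns are matched to subspaces and are coupled by the unknown rotations.

### A. Eavesdropping with a Noisy Channel Estimate

Let $n=rd$, and let $\mathfrak B$ be the set of maps $[n]\to[r]$ that take each value $d$ times. The key $\mathcal B$ is uniform on $\mathfrak B$. In the $\ell$th message, the subvector indexed by block $q$ is $x_\ell[q]=s_{\ell q}g_{\ell q}$, where $s_{\ell q}\sim\mathrm{Bernoulli}(p)$, $0<p\le\frac12$, and $g_{\ell q}\sim\mathcal N(0,I_d)$. Eve receives the snapshots

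$$y_\ell=Ax_\ell+w_\ell,\qquad w_\ell\sim\mathcal N(0,\sigma^2I_m),\qquad \ell=1,\dots,L,$$

where $\sigma\ge0$ and $A$ has i.i.d. $\mathcal N(0,1/m)$ entries. We allow $L=\infty$. She also holds

$$\tilde A=A+(\rho m)^{-1/2}Z,$$

where $Z$ has i.i.d. standard Gaussian entries. Thus $\rho$ is the quantity $\mathrm{SNR}_A$ of [1, Sec. IV-C]. All the underlying random variables are independent, and Eve knows all scalar parameters.

Block labels are arbitrary, so an estimate $\hat{\mathcal B}:[n]\to[r]$ is scored by its overlap

$$\operatorname{ov}(\hat{\mathcal B},\mathcal B)=\max_{\pi}\frac1n\,\#\{i:\pi(\hat{\mathcal B}(i))=\mathcal B(i)\},$$

where $\pi$ ranges over the permutations of $[r]$. Throughout the paper, we assume

$$r\to\infty,\qquad d\to\infty,\qquad d\le m\le n,\qquad \log n=o(m).\tag{1}$$

### B. Contributions and Paper Organization

Section II contains the main result, Theorem 4. It locates the value $\rho_\star$ at which asymptotic vulnerability ends, with its exact constant, for every scaling allowed by (1). The lower bound holds against every algorithm and every number of snapshots. We are not aware of an earlier guarantee for this protocol under imperfect channel knowledge. For short blocks, the proof adapts the truncated second-moment method used for other all-or-nothing transitions [10], [11]. For long blocks, it compares a noisy orthogonal matrix with a Gaussian one.

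Section III gives a polynomial-time attack that reaches $\rho_\star$ when $r\log^3n=o(d)$, $1\le pn\le m$ and $\sigma=O(1)$. In that range, the fourth-moment approach of [1] extends all the way to the lower bound.

Section IV gives two complements. For long blocks with $\limsup d/m<1$, the messages remain protected in mean square whenever $\rho=o(d/m)$, even if the key is lost. With BPSK symbols, $\rho\ge9\log n/m$ is enough for unlimited reuse to reveal both the key and the channel. Section V concludes.

### C. Notations

Logarithms are natural, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The constant $C$ may change between occurrences. We set

$$\lambda=\rho m,\qquad \kappa=\lambda/d,\qquad N=n\log r,\qquad H=\sqrt\lambda\,\tilde A=\sqrt\lambda A+Z.$$

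The columns of $A,Z,H$ are $a_i,z_i,h_i$. The submatrices formed by the columns of block $q$, in increasing order, are $A_q,Z_q,H_q$.

We use three standard facts [15], [16]. Let $g$ be a standard Gaussian vector.

- A $c$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2c^2}$.
- The singular values of an $m\times k$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, $k\le m$, are within $(\sqrt k+t)/\sqrt m$ of $1$ with probability at least $1-2e^{-t^2/2}$. The upper bound holds for every $k$.
- For any symmetric $M$,

$$\mathbb P\{g^{\mathsf T}Mg-\operatorname{tr}M>2\|M\|_F\sqrt t+2\|M\|t\}\le e^{-t}.\tag{2}$$

## II. Privacy of the Key under Unlimited Reuse

### A. Information Carried by the Snapshots

Let $\Sigma_q=A_qA_q^{\mathsf T}$ and $\Sigma=(\Sigma_1,\dots,\Sigma_r)$. Choose, as a measurable function of $\Sigma_q$, a factor $V_q=U_q\Lambda_q$ with $V_qV_q^{\mathsf T}=\Sigma_q$. Here $U_q\in\mathbb R^{m\times d}$ has orthonormal columns and $\Lambda_q$ is diagonal and positive. Then $A_q=V_qO_q$ for an orthogonal matrix $O_q$. With $u_\ell[q]=O_qx_\ell[q]$, the observations become

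$$y_\ell=\sum_qV_qu_\ell[q]+w_\ell,\qquad H_q=\sqrt\lambda V_qO_q+Z_q.\tag{3}$$

**Lemma 1 (Reduction).**

1. *The $O_q$ are Haar distributed, and the variables $\mathcal B$, $\Sigma_q$, $O_q$, $Z_q$, $u_\ell[q]$, $w_\ell$ are mutually independent. In particular, given $\Sigma$, the snapshots are independent of $(\mathcal B,H)$.*
2. *The infinite sequence of snapshots almost surely determines the set $\{\Sigma_1,\dots,\Sigma_r\}$.*

*Proof.* The matrices $A_q$ and $Z_q$ are independent of each other and of $\mathcal B$. Multiplying $A_q$ on the right by a fixed orthogonal matrix preserves its law and leaves $\Sigma_q$ unchanged. Hence $O_q$ is Haar distributed and independent of $\Sigma_q$. Given $(\mathcal B,A,Z)$, the $u_\ell[q]$ are independent with the law of $s_{\ell q}g_{\ell q}$. This proves the first claim.

For the second, Eve may add noise, so assume $\sigma>0$. The snapshots determine their common law given $(A,\mathcal B)$, which is a finite Gaussian mixture. Such a mixture determines its components [17], hence all subset sums of the $\Sigma_q$. The traces of the $\Sigma_q$ are almost surely linearly independent over $\mathbb Q$. Therefore the $\Sigma_q$ are exactly the nonzero subset sums that are not the sum of two nonzero ones. ∎

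The estimators below commute with relabeling of the blocks, so we analyze them as if Eve knew the labeled tuple $\Sigma$.

### B. The Critical Signal-to-Noise Ratio

Let $O$ be Haar distributed on the $d\times d$ orthogonal matrices, and let $G$ be an independent $d\times d$ standard Gaussian matrix. Define

$$D(\lambda)=\mathrm{KL}\big(\sqrt\lambda O+G\,\big\|\,G\big),\qquad \Psi(\lambda)=\frac1d\,\mathrm E\big\|\mathrm E[O\mid\sqrt\lambda O+G]\big\|_F^2,$$

where divergences are taken between laws. We have $D(\lambda)=\lambda d/2-I(O;\sqrt\lambda O+G)$. The derivative in $\lambda$ of this mutual information is half the minimum mean-square error [18], so $D'=d\Psi/2$. Since $\Psi$ is nondecreasing, $D$ is convex, and $D(0)=0$. The next lemma is proved in Appendix B.

**Lemma 2 (Noisy orthogonal matrices).** *For all $d\ge1$ and $\lambda=\kappa d>0$,*

$$1+\chi^2\big(\sqrt\lambda O+G\,\big\|\,\sqrt{1+\kappa}\,G\big)\le\exp(d^2\kappa^4/2),\tag{4}$$

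$$0\le\frac{2D(\lambda)}{d^2}-\big[\kappa-\log(1+\kappa)\big]\le\min\{\kappa^4,\log(1+\kappa)\},\tag{5}$$

$$\frac{\kappa}{1+\kappa}\le\Psi(\lambda)\le4\kappa.\tag{6}$$

**Definition 3 (Critical ratio).** *Let $\lambda_\star$ be the unique solution of $D(\lambda_\star)=d\log r$, and let $\rho_\star=\lambda_\star/m$.*

At $\rho_\star$, the evidence carried by the columns of one block equals the entropy of their labels. By (5),

$$\rho_\star\sim\begin{cases}2\sqrt{d\log r}\,/\,m&\text{if }\log r=o(d),\\ 2\log r\,/\,m&\text{if }d=o(\log r).\end{cases}\tag{7}$$

Since $\kappa-\log(1+\kappa)\ge\kappa/2-1$, we also have $\lambda_\star\le4\log r+2d$ in all cases.

**Theorem 4 (Threshold for asymptotic vulnerability).** *Assume (1), and fix $\varepsilon,\delta\in(0,1)$. The following hold for all $p\in(0,\frac12]$ and $\sigma\ge0$, which may depend on $n$.*

1. *If $\rho\le(1-\varepsilon)\rho_\star$, then every estimator based on $\tilde A$ and any number $L\le\infty$ of snapshots satisfies $\operatorname{ov}(\hat{\mathcal B},\mathcal B)<\delta$ w.h.p.*
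2. *If $\rho\ge(1+\varepsilon)\rho_\star$ and $L=\infty$, then some estimator satisfies $\operatorname{ov}(\hat{\mathcal B},\mathcal B)>1-\delta$ w.h.p.*

For example, take the block length $d=n/\operatorname{polylog}n$ suggested in [1], and any $m$ between $d$ and $n$. Then $\rho_\star=n^{-1/2+o(1)}$. No fixed level of estimation error protects such a key forever.

We now prove the theorem. By passing to subsequences, it suffices to treat *long blocks*, $\log r=o(d)$, and *short blocks*, $d=O(\log r)$. Write $P$ for the law of $(\mathcal B,H)$ given $\Sigma$. By Lemma 1, part 1 follows from a bound under $P$ that is uniform over deterministic functions of $H$ and over a set of $\Sigma$ of probability tending to one.

In both regimes we compare $P$ with a simpler law $P'$. By the Cauchy–Schwarz inequality,

$$P(\mathcal E)^2\le P'(\mathcal E)\,\big(1+\chi^2(P\|P')\big)\quad\text{for every event }\mathcal E.\tag{8}$$

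We also use

$$|\mathfrak B|=\frac{n!}{(d!)^r}\ge r^ne^{-n},\qquad n=o(N),\qquad r!\le e^{N/d}=e^{o(N)}.\tag{9}$$

### C. Long Blocks

Suppose that $\log r=o(d)$, or equivalently $\log n=o(d)$. Let $K_q=\Sigma_q-\frac dmI_m$. The following estimates are proved in Appendix B.

**Lemma 5 (Typical channels).** *For long blocks, w.h.p. and uniformly in $i$ and $q\ne q'$:*

- *(a) $\|A_q\|\le3$, and hence $\|K_q\|\le9$;*
- *(b) $|\operatorname{tr}K_q|\le C\sqrt{\log n}$ and $\big|\|K_q\|_F^2-d\big|\le C\sqrt{\log n}$;*
- *(c) $a_i^{\mathsf T}K_qa_i=\mathbf 1\{\mathcal B(i)=q\}+o(1)$;*
- *(d) $|\langle K_q,K_{q'}\rangle|\le C\frac dm\sqrt{\log n}$.*

*Proof of Theorem 4, part 1, for long blocks.* Fix $\Sigma$ satisfying (a) and (b), and let $\gamma=1-\varepsilon$. By (7),

$$d\kappa^2\le(4\gamma^2+o(1))\log r,\qquad\text{so that }\kappa\to0.\tag{10}$$

Under $P'$, let the pairs $(\mathcal B(i),h_i)$ be independent, with $\mathcal B(i)$ uniform on $[r]$ and $h_i\sim\mathcal N(0,I+\kappa\Sigma_{\mathcal B(i)})$.

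*Step 1: comparison of the two laws.* Consider the random map

$$X\mapsto\tfrac13V_qX+(I-\tfrac19\Sigma_q)^{1/2}Z',$$

where $Z'$ is a fresh $m\times d$ standard Gaussian matrix. It sends the law of $3\sqrt\lambda O+G$ to that of $H_q$ under $P$. It sends the law of $\sqrt{1+9\kappa}\,G$ to that of $d$ independent $\mathcal N(0,I+\kappa\Sigma_q)$ columns. Given the key, the blocks are independent under both laws. Data processing, together with (4), (9) and (10), gives

$$1+\chi^2(P\|P')\le\frac{r^n}{|\mathfrak B|}\,e^{rd^2(9\kappa)^4/2}\le e^{n+Cr\log^2r}=e^{o(N)}.\tag{11}$$

*Step 2: a single column under $P'$.* Let $f_q$ and $f_0$ be the densities of $\mathcal N(0,I+\kappa\Sigma_q)$ and $\mathcal N(0,(1+\rho)I)$. Since $\kappa d/m=\rho$,

$$I+\kappa\Sigma_q=(1+\rho)(I+\Delta_q),\qquad \Delta_q=\frac{\kappa K_q}{1+\rho}.$$

The eigenvalues $t_j$ of $\Delta_q$ are uniformly $o(1)$, and $\sum_jt_j^2\le(4\gamma^2+o(1))\log r$. For $\alpha=1/\gamma$, Gaussian integration gives

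$$\begin{aligned}\log\int f_q^\alpha f_0^{1-\alpha}&=-\frac12\sum_j\big[(\alpha-1)\log(1+t_j)+\log(1-(\alpha-1)t_j)\big]\\&=\Big(\frac{\alpha(\alpha-1)}4+o(1)\Big)\sum_jt_j^2.\end{aligned}$$

By Hölder's inequality, the best probability of guessing one label is

$$\omega=\frac1r\int\max_{q\in[r]}f_q\le\frac1r\Big(\sum_{q=1}^r\int f_q^\alpha f_0^{1-\alpha}\Big)^{1/\alpha}\le r^{-1+\gamma+(\alpha-1)\gamma^2+o(1)}=r^{-\varepsilon^2+o(1)}.$$

*Step 3: many columns.* Under $P'$, the posterior law of the labels is a product. Any estimator is therefore correct on all of a fixed index set $T$ with probability at most $\omega^{|T|}$. A union bound over sets and relabelings gives

$$P'\{\operatorname{ov}\ge\delta\}\le r!\,2^n\omega^{\delta n}\le e^{-\varepsilon^2\delta N+o(N)}.$$

By (8) and (11), $P\{\operatorname{ov}\ge\delta\}\to0$. ∎

For long blocks, part 2 is achieved by treating the columns one at a time.

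**Proposition 6 (Column assignment).** *For long blocks, let $\hat{\mathcal B}(i)=\arg\max_qh_i^{\mathsf T}K_qh_i$. If $\rho\ge(1+\varepsilon)\rho_\star$, then w.h.p. this rule mislabels $o(n)$ indices. If $\rho\ge7\sqrt{d\log n}/m$, then w.h.p. it mislabels none. Both claims persist if every score is perturbed by $o(\lambda)$.*

*Proof.* Let $\lambda_0=2\sqrt{d\log r}\sim\lambda_\star$. Both $\log r$ and $\log d$ are $o(\lambda_0)$, so $\log n=o(\lambda)$. Condition on $(A,\mathcal B)$ satisfying Lemma 5. The terms $2\sqrt\lambda\,a_i^{\mathsf T}K_qz_i$ are centered Gaussian with variance $O(\lambda)$, so w.h.p. all of them are $O(\sqrt{\lambda\log n})=o(\lambda)$. Hence, uniformly,

$$h_i^{\mathsf T}K_qh_i=\lambda\mathbf 1\{\mathcal B(i)=q\}+\zeta_{iq}+o(\lambda),\qquad\zeta_{iq}=z_i^{\mathsf T}K_qz_i-\operatorname{tr}K_q.$$

By (2), $\mathbb P\{|\zeta_{iq}|>c\lambda_0\}\le r^{-c^2+o(1)}$ for each constant $c>0$. For a given $i$, with probability $1-o(1)$ we thus have $\zeta_{i\mathcal B(i)}\ge-\varepsilon\lambda_0/3$ and $\max_q\zeta_{iq}\le(1+\varepsilon/3)\lambda_0$. The index $i$ is then labeled correctly, and Markov's inequality gives the first claim.

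Taking $t=3\log n$ in (2) shows that w.h.p. all $|\zeta_{iq}|$ are at most $(2\sqrt3+o(1))\sqrt{d\log n}$. The second claim follows because $4\sqrt3<7$. ∎

### D. Short Blocks

Suppose that $d=O(\log r)$, so that $d=o(m)$ and $\lambda_\star=O(\log r)$. The bound (4) no longer lets us discard the dependence within a block. Instead, one second-moment estimate gives both parts of the theorem.

*Proof of Theorem 4 for short blocks.* Eve can add noise to $\tilde A$, so in part 2 we may take $\lambda=(1+\varepsilon)\lambda_\star$. Thus $\lambda n=O(N)$ in both parts. Put $J=D(\lambda)/d$. By convexity, $J\le(1-\varepsilon)\log r$ in part 1 and $J\ge(1+\varepsilon)\log r$ in part 2.

*Step 1: comparison of the two laws.* W.h.p., all singular values of all the matrices $[A_q\ A_{q'}]$, $q\ne q'$, are $1+o(1)$. We may therefore fix $\Sigma$ such that, uniformly,

$$\|\Lambda_q-I\|=o(1),\qquad\|U_q^{\mathsf T}U_{q'}\|=o(1)\quad(q\ne q').\tag{12}$$

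Define $P'$ by replacing $V_q$ with $U_q$ in the expression (3) of $H_q$. Revealing the $O_q$ can only increase the divergence, and it leaves two Gaussian laws with identity covariance. Hence

$$1+\chi^2(P\|P')\le\exp\Big(\lambda\sum_q\|\Lambda_q-I\|_F^2\Big)=e^{o(N)}.$$

By (8), it suffices to show that the unwanted events have $P'$-probability $e^{-\Omega(N)}$.

*Step 2: typical likelihood ratios.* Let $Q$ be the law under which $H$ is standard Gaussian, and let $P'_b=P'(\cdot\mid\mathcal B=b)$. Under $P'_b$, we have $h_i=\theta_i+z_i$, where $\theta_i$ is the appropriate column of $\sqrt\lambda U_{b(i)}O_{b(i)}$. For $T\subseteq[n]$, the density of $(h_i)_{i\in T}$ relative to $Q$ is

$$R_{b,T}=\mathrm E_\theta\prod_{i\in T}e^{\langle\theta_i,h_i\rangle-\lambda/2}.$$

Write $R_b=R_{b,[n]}$. Any $t$ columns of a Haar matrix form a uniform orthonormal frame, so $R_{b,T}$ depends on $b$ only through its restriction to $T$.

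The columns of $\sqrt\lambda O+G$ are exchangeable. By Han's inequality, the differential entropy of $t$ of them is at least $t/d$ times that of all $d$. Their divergence from the standard Gaussian law is therefore at most $tJ$. Summing over blocks shows that the mean of $\log R_{b,T}$ under $P'_b$ is at most $|T|J$, with equality for $T=[n]$.

Given the $O_q$, the variable $\log R_{b,T}$ is a $\sqrt{\lambda n}$-Lipschitz function of $Z$. Its conditional law does not depend on the $O_q$, because $R_{b,T}$ is invariant under rotations within the range of each $U_q$ applied to the columns of block $q$. Set $\tau=\varepsilon\delta^2/8$, and define

$$\mathcal T_b=\{\log R_{b,T}\le|T|J+\tau N\ \text{for all }T\}\cap\{\log R_b\ge nJ-\tau N\}.$$

Gaussian concentration gives

$$P'_b(\mathcal T_b^c)\le2^{n+1}e^{-\tau^2N^2/(2\lambda n)}\le e^{-\Omega(N)}.\tag{13}$$

*Step 3: the second moment.* Let $b,b'\in\mathfrak B$ agree exactly on $T$, and let $\theta,\theta'$ be independent means associated with them. Integrating out a column $i\notin T$ in $R_bR_{b'}$ produces the factor $e^{\langle\theta_i,\theta_i'\rangle}$, which is $e^{o(\lambda)}$ by (12). Thus

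$$\mathrm E_Q[R_bR_{b'}\mid(h_i)_{i\in T}]\le e^{o(N)}R_{b,T}^2.$$

The event $\mathcal T_b$ implies $R_{b,T}\le e^{|T|J+\tau N}$, a condition that involves only the columns in $T$. Since $\mathrm E_QR_{b,T}=1$, we obtain

$$\mathrm E_Q[R_bR_{b'}\mathbf 1_{\mathcal T_b}]\le e^{|T|J+\tau N+o(N)}.\tag{14}$$

For each $b$, at most $2^nr^{n-t}$ keys $b'$ have $|T|=t$.

*Step 4: recovery.* Let $\hat{\mathcal B}$ maximize $R_{b'}$ over $b'\in\mathfrak B$. On $\mathcal T_b$, selecting $b'$ requires $R_{b'}\ge e^{nJ-\tau N}$. By Markov's inequality and (14),

$$P'_b\big(\mathcal T_b\cap\{\operatorname{ov}\le1-\delta\}\big)\le\sum_{t\le(1-\delta)n}2^nr^{n-t}e^{-(n-t)J+2\tau N+o(N)}\le e^{-(\varepsilon\delta-2\tau)N+o(N)}.$$

Together with (13), this proves part 2.

*Step 5: impossibility.* Fix an estimator. Let $I_b$ be the set on which it agrees with $b$, and let

$$W=\frac1{|\mathfrak B|}\sum_{b:\,|I_b|\ge\delta n}R_b\mathbf 1_{\mathcal T_b}.$$

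By (13), $P'\{|I_{\mathcal B}|\ge\delta n\}\le\mathrm E_QW+e^{-\Omega(N)}$.

For fixed $H$ with $W>0$, draw $b$ and $b'$ independently, with probabilities proportional to the terms of $W$. Then

$$\mathrm E|I_b\cap I_{b'}|=\sum_i\mathbb P\{i\in I_b\}^2\ge\delta^2n.$$

Hence $b$ and $b'$ agree on at least $\delta^2n/2$ indices with probability at least $\delta^2/2$. Such pairs therefore account for at least a fraction $\delta^2/2$ of $W^2$. By (14) and (9),

$$\frac{\delta^2}2\,\mathrm E_QW^2\le\sum_{t\ge\delta^2n/2}\frac{2^nr^{n-t}}{|\mathfrak B|}e^{tJ+\tau N+o(N)}\le e^{-(\varepsilon\delta^2/2-\tau)N+o(N)}.$$

Thus $\mathrm E_QW\le e^{-\Omega(N)}$. A union bound over the $r!=e^{o(N)}$ relabelings of the estimator proves part 1. ∎

## III. Eavesdropping at the Threshold in Polynomial Time

### A. Structure of the Moments

The attack of [1] correlates each snapshot with the columns of $A$. We instead learn the $K_q$ from the snapshots alone, and use $\tilde A$ only at the end.

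For $t\in\mathbb R^m$, let $M_k(t)=\mathrm E[\langle t,y_1\rangle^k\mid A,\mathcal B]$. Additivity of cumulants gives

$$M_2(t)=\sigma^2\|t\|^2+p\sum_qt^{\mathsf T}\Sigma_qt,\qquad M_4(t)-3M_2(t)^2=3p(1-p)\sum_q(t^{\mathsf T}\Sigma_qt)^2.$$

These moments determine the polynomial $\Phi(t)=\sum_q(t^{\mathsf T}K_qt)^2$, since

$$\Phi(t)=\frac{M_4(t)-3M_2(t)^2}{3p(1-p)}-\frac{2d\|t\|^2}{mp}\big(M_2(t)-\sigma^2\|t\|^2\big)+\frac{rd^2}{m^2}\|t\|^4.\tag{15}$$

Set $c_{\ell\ell}=\Phi(y_\ell)$ and, for $k\ne\ell$,

$$\begin{aligned}c_{\ell k}&=\tfrac14\big[\Phi(y_\ell+y_k)+\Phi(y_\ell-y_k)\big]-\tfrac12\big[\Phi(y_\ell)+\Phi(y_k)\big]\\&=\sum_q\big[(y_\ell^{\mathsf T}K_qy_\ell)(y_k^{\mathsf T}K_qy_k)+2(y_\ell^{\mathsf T}K_qy_k)^2\big].\end{aligned}\tag{16}$$

We will show that $c_{\ell k}/d^2$ rounds to the number of blocks active in both snapshots. The activity patterns can then be read from their Gram matrix. This last task is a binary factorization problem, studied in [12], [13]. The independence condition we use for it is of the type used in [12].

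### B. Reconstruction of the Block Structure

**Algorithm 1** (input: $\tilde A$ and $y_1,\dots,y_{2L_0}$)

1. Estimate $\Phi$ by inserting the empirical moments of the last $L_0$ snapshots into (15).
2. For $\ell,k\le L_0$, use this estimate to compute $c_{\ell k}/d^2$, and round to the nearest integer. Factor the resulting matrix as $FF^{\mathsf T}$ with $F\in\mathbb R^{L_0\times r}$.
3. Draw a standard Gaussian element $X$ of the linear space of symmetric matrices for which $\operatorname{diag}(FXF^{\mathsf T})\in\operatorname{range}F$. Let $v_1,\dots,v_r$ be its unit eigenvectors, and set $\hat s_{\ell q}=|(Fv_q)_\ell|$.
4. Set $\displaystyle\hat K_q=\frac1{L_0}\sum_{\ell\le L_0}\frac{\hat s_{\ell q}-p}{p(1-p)}\,y_\ell y_\ell^{\mathsf T}-\frac dmI_m$.
5. Return $\hat{\mathcal B}(i)=\arg\max_q\tilde a_i^{\mathsf T}\hat K_q\tilde a_i$, where $\tilde a_i$ is the $i$th column of $\tilde A$.

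**Theorem 7 (Efficient attack).** *In addition to (1), assume $r\log^3n=o(d)$, $1\le pn\le m$ and $\sigma=O(1)$. There is an absolute constant $c$ such that Algorithm 1, with $L_0=n^c$, has the following guarantees.*

1. *If $\rho\ge(1+\varepsilon)\rho_\star$, its overlap tends to one in probability.*
2. *If $\rho\ge7\sqrt{d\log n}/m$, its overlap equals one w.h.p.*

*It uses polynomially many real arithmetic operations and eigendecompositions of polynomial size.*

The proof is in Appendix A. By Theorem 4, the first guarantee is optimal among all attacks.

## IV. Messages and Signaling Alphabets

### A. Privacy of the Messages

Knowing the key does not give Eve the rotations $O_q$. As in semi-blind estimation [7], she must infer them from $\tilde A$. This is a rotationally invariant denoising problem, of the kind studied in [14].

For an observer with minimum mean-square error $\mathrm{MMSE}$ on $x_1$, let $\eta=1-\mathrm{MMSE}/(pn)$ be the fraction of the message energy that she recovers. Write $\eta_E(L)$ for Eve, and $\eta_B$ for a receiver who observes $(y_1,A,\mathcal B)$.

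**Proposition 8 (Message estimation).** *Assume long blocks, and let $\nu$ be a constant with $\limsup\sqrt{d/m}<\nu<1$. For every $L\le\infty$,*

$$\eta_E(L)\le\Psi\big((1+\nu)^2\lambda\big)\,\eta_B+o(1).$$

*If moreover $\rho\ge7\sqrt{d\log n}/m$, then*

$$\eta_E(\infty)\ge\Psi\big((1-\nu)^2\lambda\big)\,\eta_B-o(1).$$

*Proof.* Let $\bar u=\mathrm E[u_1\mid\Sigma,y_1]$, where $u_1$ stacks the vectors $u_1[q]$, and let $\bar O_q=\mathrm E[O_q\mid\Sigma_q,H_q]$. By Lemma 1, the informed receiver estimates $x_1[q]$ by $O_q^{\mathsf T}\bar u[q]$, so $\eta_B=\mathrm E\|\bar u\|^2/(pn)$. If Eve is given $(\Sigma,\mathcal B)$, her posterior mean is $\bar O_q^{\mathsf T}\bar u[q]$. Its two factors are independent given $\Sigma$.

The matrix $U_q^{\mathsf T}H_q=\sqrt\lambda\Lambda_qO_q+U_q^{\mathsf T}Z_q$ is sufficient for $O_q$. If $\Lambda_q=tI$, rotational invariance gives $\mathrm E\|\bar O_q^{\mathsf T}v\|^2=\Psi(t^2\lambda)\|v\|^2$ for each fixed $v$. Decreasing an entry of $\Lambda_q$ degrades the observation, and so cannot increase this quantity. W.h.p., all diagonal entries of all $\Lambda_q$ lie in $[1-\nu,1+\nu]$. The remaining values of $\Sigma$ contribute $o(1)$ to $\eta$, since $\mathrm E[\|\bar u\|^2\mid\Sigma]\le pn$. Both bounds therefore hold for the assisted eavesdropper, which proves the first claim.

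For the second, Eve uses the same estimator with the key from Proposition 6, and outputs zero if that key is not in $\mathfrak B$. Her squared error is always at most $2\|u_1\|^2+2\|\bar u\|^2$, whose mean given $(A,\mathcal B,Z)$ is at most $4pn$. The event that her key is wrong depends only on $(A,\mathcal B,Z)$ and has probability $o(1)$. ∎

Under these assumptions, (6) shows that $\eta_E(\infty)\to0$ if $\rho=o(d/m)$, and that $\eta_E(\infty)-\eta_B\to0$ if $\rho m/d\to\infty$. In the range $7\sqrt{d\log n}/m\le\rho=o(d/m)$, Eve learns the entire key, yet her mean-square error is asymptotically that of guessing zero.

### B. BPSK Signaling

The experiment on imperfect channel knowledge in [1] uses BPSK symbols. These remove the rotational ambiguity on which Theorem 4 rests.

**Proposition 9 (Vulnerability of BPSK).** *Assume (1), and let the $g_{\ell q}$ be uniform on $\{\pm1\}^d$. If $\rho\ge9\log n/m$ and $L=\infty$, then w.h.p. Eve recovers $A$ exactly, and $\mathcal B$ up to relabeling.*

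*Proof.* The snapshots determine the law of $Ax_1$ by deconvolution. Almost surely, the columns of $A$ satisfy no nontrivial integer relation. An atom with $j$ active blocks then has mass $(p2^{-d})^j(1-p)^{r-j}$, which is strictly decreasing in $j$. Eve can thus identify the atoms with one active block.

Consider the nonzero differences of these atoms. A difference involving $j$ columns of one block arises from $2^{d-j}$ ordered pairs. A difference across two blocks arises from two pairs. For $d\ge3$, the most frequent differences are therefore the vectors $\pm2a_i$. Joining atoms with such a difference gives $r$ disjoint hypercubes. Eve thus knows the set $\{\pm a_j\}$ and its grouping into blocks.

She matches each $h_i$ to the element of this set having the largest inner product with it. W.h.p., $\langle a_i,a_j\rangle=\mathbf 1\{i=j\}+o(1)$ uniformly. Each wrong candidate then beats $a_i$ with probability at most $e^{-(1-o(1))\lambda/4}$. As $\lambda\ge9\log n$, a union bound over at most $2n^2$ comparisons finishes the proof. ∎

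## V. Conclusions and Future Work

For Gaussian channels, estimation errors and symbols, and under (1), the asymptotic vulnerability of a secret block structure extends down to the channel-estimate quality $\rho_\star$ and no further. Below this level, no amount of reuse lets Eve recover a constant fraction of the key. Under the conditions of Theorem 7, fourth-order moments suffice to reach the threshold.

Several questions remain. We have not optimized the number of snapshots used by Algorithm 1, or determined the sharp threshold for recovering every label. For short blocks, our estimator searches over all keys, and we do not know whether an efficient one always reaches $\rho_\star$. Structured channels and non-Gaussian estimation errors are not covered.

## Appendix A: Proof of Theorem 7

We work on the event of Lemma 5. Let $S\in\{0,1\}^{L_0\times r}$ have rows $s_\ell=(s_{\ell q})_q$, and write $|v|$ for the number of ones in a binary vector. All union bounds below involve polynomially many events.

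*a) Counting common active blocks.* Since $prd\le m$ and $d\le m$, Chernoff's bound gives $|s_\ell|d/m\le C\log n$ for all $\ell\le L_0$ w.h.p. Given $(A,\mathcal B,S)$, the snapshots are independent centered Gaussians with covariances

$$\Gamma_\ell=\big(\sigma^2+|s_\ell|d/m\big)I+K(s_\ell),\qquad\text{where }K(v)=\sum_qv_qK_q.$$

As $S$ is independent of $A$, the singular value bound gives $\|\Gamma_\ell\|\le C\log n$ for all $\ell$ w.h.p. Hence also $\|K(s_\ell)\|\le C\log n$.

Let $v,v'$ be rows of $S$ or standard basis vectors. By Lemma 5(b) and (d),

$$|\langle K(v),K(v')\rangle-d\langle v,v'\rangle|\le C|v|\log^{3/2}n,\qquad|\operatorname{tr}K(v)|\le C|v|\sqrt{\log n}.$$

It follows that $\|K(v)\|_F^2\le2d|v|$, and that the conditional mean of $y_\ell^{\mathsf T}K(v)y_\ell$ is $d\langle v,s_\ell\rangle+O(|v|\log^{3/2}n)$. Apply (2) with $t=C\log n$, using $|v|\le r\le d$ and $\log^3n\le d$. W.h.p., for all such $v$, all $q$ and all $\ell\ne k$,

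$$|y_\ell^{\mathsf T}K(v)y_\ell-d\langle v,s_\ell\rangle|\le C\sqrt{d|v|\log^3n},\qquad|y_\ell^{\mathsf T}K_qy_k|\le C\sqrt{d\log^3n}.$$

The second bound treats $y_\ell^{\mathsf T}K_qy_k$ as a centered quadratic form in $(y_\ell,y_k)$.

Define $e_\ell=(y_\ell^{\mathsf T}K_qy_\ell-ds_{\ell q})_q$. The first bound shows that $\|e_\ell\|$ and $|\langle s_k,e_\ell\rangle|$ are at most $C\sqrt{rd\log^3n}$, including when $k=\ell$. Expanding (16) and $c_{\ell\ell}=\|ds_\ell+e_\ell\|^2$ yields

$$\Big|\frac{c_{\ell k}}{d^2}-\langle s_\ell,s_k\rangle\Big|\le C\sqrt{\frac{r\log^3n}d}+C\frac{r\log^3n}d=o(1).$$

*b) Empirical moments.* For every activity pattern, $\operatorname{tr}\Gamma_\ell=O(n)$. Hence $\mathrm E[\|y_\ell\|^8\mid A,\mathcal B]=O(n^4)$, and w.h.p. all $\|y_\ell\|\le n$. By Chebyshev's inequality, the empirical moment tensors of orders two and four have Frobenius error at most $n^3/\sqrt{L_0}$ w.h.p. Since $p\ge1/n$, the error in (15) on the ball of radius $2n$ is at most $n^{c'}/\sqrt{L_0}$ for an absolute constant $c'$. For $c$ large enough, the rounding in step 2 therefore returns exactly $SS^{\mathsf T}$.

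*c) Activity patterns.* A nonzero multilinear polynomial of degree at most two is nonzero at $s_\ell$ with probability at least $p^2$. Indeed, fixing all variables outside a monomial of top degree leaves a nonzero multilinear polynomial in at most two variables.

Each new row $(s_{\ell q}s_{\ell q'})_{q\le q'}$ thus increases the rank of the preceding rows with probability at least $p^2$, until the rank is full. This takes at most $r^2/p^2\le n^4$ rows in expectation. For $c\ge5$, the vectors $(s_{\ell q}s_{\ell q'})_\ell$, $q\le q'$, are therefore linearly independent w.h.p.

In particular, $S$ has rank $r$, so $F=SY$ for an orthogonal matrix $Y$. The $\ell$th diagonal entry of $FXF^{\mathsf T}$ is $s_\ell^{\mathsf T}YXY^{\mathsf T}s_\ell$. By linear independence, this diagonal lies in $\operatorname{range}S$ if and only if $YXY^{\mathsf T}$ is diagonal. The matrix drawn in step 3 thus has simple eigenvalues almost surely, and its eigenvectors are the columns of $Y^{\mathsf T}$ up to sign. Step 3 returns $S$ up to a permutation of its columns.

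*d) Column assignment.* With the true patterns, the estimator in step 4 has conditional mean $K_q$, and mean squared Frobenius error at most $Cn^2/(p^2L_0)$. For $c$ large enough, $\max_q\|\hat K_q-K_q\|\le n^{-2}$ w.h.p. Also, $\max_i\|h_i\|^2\le C(\lambda+m)$ w.h.p. After multiplication by $\lambda$, the scores in step 5 therefore differ from those of Proposition 6 by $o(\lambda)$. That proposition completes the proof. ∎

## Appendix B: Proof of the Technical Lemmas

### A. Proof of Lemma 2

The moment $\mathrm E(\operatorname{tr}O)^{2k}$ is the dimension of the space of orthogonally invariant tensors in $(\mathbb R^d)^{\otimes2k}$. This space is spanned by the $(2k-1)!!$ tensors associated with pairings [19, Sec. 5.3]. The odd moments vanish by symmetry. Consequently,

$$\mathrm Ee^{t\operatorname{tr}O}\le e^{t^2/2}.\tag{17}$$

Let $\phi_v$ be the density of $\mathcal N(0,v)$. For real $a$ and $a'$, Gaussian integration gives

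$$\int\frac{\phi_1(x-a)\phi_1(x-a')}{\phi_{1+\kappa}(x)}\,dx=\frac{1+\kappa}{\sqrt{1+2\kappa}}\exp\Big(\frac{(1+\kappa)aa'-\kappa(a^2+a'^2)/2}{1+2\kappa}\Big).$$

Multiply these identities over the entries of $\sqrt\lambda O$ and $\sqrt\lambda O'$, where $O'$ is an independent copy of $O$. Both matrices have squared Frobenius norm $\kappa d^2$, and $O^{\mathsf T}O'$ is Haar distributed. With $\xi=\kappa^2/(1+2\kappa)$, the left side of (4) equals

$$(1+\xi)^{d^2/2}e^{-d^2\xi}\;\mathrm E\exp\Big(\frac{d\kappa(1+\kappa)}{1+2\kappa}\operatorname{tr}O\Big).$$

By (17), its logarithm is at most

$$\frac{d^2}2\big[\log(1+\xi)-2\xi+\xi(1+\xi)\big]\le\frac{d^2\xi^2}2\le\frac{d^2\kappa^4}2.$$

This proves (4). Next, since $\mathrm E\|\sqrt\lambda O+G\|_F^2=d^2(1+\kappa)$,

$$D(\lambda)=\mathrm{KL}\big(\sqrt\lambda O+G\,\big\|\,\sqrt{1+\kappa}\,G\big)+\frac{d^2}2\big[\kappa-\log(1+\kappa)\big].$$

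The inequalities $0\le\mathrm{KL}\le\log(1+\chi^2)$ and $D(\lambda)\le\lambda d/2$ give (5).

The best linear estimator of $O$ gives the lower bound in (6). For the upper bound, $\mathrm{KL}\le\log(1+\chi^2)$ and (17) give $D(\lambda)\le\log\mathrm Ee^{\lambda\operatorname{tr}O}\le\lambda^2/2$. As $\Psi$ is nondecreasing, $\lambda d\,\Psi(\lambda)/2\le D(2\lambda)\le2\lambda^2$. ∎

### B. Proof of Lemma 5

Condition on $\mathcal B$. Part (a) is the singular value bound with $t=\sqrt m$. The trace bound in (b) follows from (2), since $m\operatorname{tr}\Sigma_q$ is chi-squared with $md$ degrees of freedom.

Let $f(A_q)=\|K_q\|_F^2$. The matrix $K_q$ is a sum of $d$ independent centered matrices $a_ia_i^{\mathsf T}-I/m$, so $\mathrm Ef=d(1+1/m)$. The gradient of $f$ is $4K_qA_q$, and the Gaussian Poincaré inequality gives

$$\operatorname{Var}f\le\frac{16d}m\,\mathrm E\big[\|K_q\|^2\|A_q\|^2\big]=O(1).$$

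On the convex set $\{\|A_q\|\le3\}$, the function $f$ is $C\sqrt d$-Lipschitz. Extend it from this set to a function $\tilde f$ with the same Lipschitz constant. Then $\tilde f$ has bounded variance, and it lies within $C\sqrt{\log n}$ of its mean with probability at least $1-n^{-3}$. Since $f=\tilde f$ w.h.p. and both variances are bounded, their means differ by $O(1)$. A union bound proves (b).

If $\mathcal B(i)\ne q$, then $a_i$ is independent of $K_q$. By (2), (a) and (b), w.h.p. all such pairs satisfy

$$|a_i^{\mathsf T}K_qa_i|\le C\sqrt{d\log n}/m=o(1).$$

If $\mathcal B(i)=q$, apply the same argument to $K_q-a_ia_i^{\mathsf T}+I/m$. This matrix is independent of $a_i$, and under (a) its trace and norms differ from those of $K_q$ by $O(1)$. The removed term contributes $\|a_i\|^4-\|a_i\|^2/m$, which is $1+o(1)$ for all $i$ w.h.p. This proves (c).

Finally, given $K_q$,

$$\langle K_q,K_{q'}\rangle=\sum_{j:\,\mathcal B(j)=q'}\Big(a_j^{\mathsf T}K_qa_j-\frac{\operatorname{tr}K_q}m\Big)$$

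is a centered Gaussian quadratic form with matrix $I_d\otimes K_q/m$. This matrix has Frobenius norm $O(d/m)$ and spectral norm $O(1/m)$. Inequality (2) with $t=3\log n$ gives (d). ∎
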